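\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{The limits of pre-smoothing in large multi-response\\ Gaussian regression with unpaired responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank pre-smoothing (LRPS) projects the responses of a regression onto their leading principal components before least squares is applied. The projection needs no covariates, so it can be learnt from responses whose covariates were never recorded. This article determines how much any estimator can gain from such data. We consider $n$ complete observations, $m$ unpaired responses, $p$ standard Gaussian covariates, $q$ outcomes with standard Gaussian errors, and coefficient matrices of rank at most $r\le p$, where $p=o(\min\{n,q\})$. For $m=o(n^2q/p^2)$, the minimax mean squared error is asymptotic to $rq/n_*$ for an explicit effective sample size $n_*$. This equals $n+m$ for $m\le q$, so the first $q$ unpaired responses are worth as much as complete observations. When $r=o(p)$ we also obtain the minimax error for all larger $m$, and show that the oracle error $rp/n$ is attainable exactly when $m\ge(4/3-o(1))n^2q/p^2$. The lower bounds hold for all estimators and are attained by explicit spectral pre-smoothers. As a consequence, the worst-case error of the better of rank-$r$ LRPS and reduced rank regression can be lowered asymptotically by a factor of at most $(3+\sqrt5)/2$, and this factor is attained.

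\medskip
\noindent{\bf\em Keywords}: low-rank approximation; minimax lower bound; multi-response model; pre-smoothing; unpaired data
\end{abstract}

\section{Introduction}

Regression problems with many outcomes and few explanatory variables are routine in genomics and environmental monitoring. With $n$ observations, $p$ uncorrelated standardised covariates and $q$ outcomes of unit error variance, ordinary least squares (OLS) estimates the coefficient matrix $B$ with mean squared error (MSE) close to $pq/n$. If $B$ has rank at most $r$, reduced rank regression (RRR) \cite{izenman} lowers this to the minimax order $r(p+q)/n$ \cite{bunea,rohde}. When $q$ is large, almost all of the remaining error comes from not knowing the row space of $B$.

Tian, Gibberd, Nunes and Roy \cite{tian} proposed to learn this space from the responses alone. Their \emph{low-rank pre-smoothing} (LRPS) estimator applies OLS after projecting the responses onto their $k$ leading principal components. Their limit theorem, stated for fixed $p$, $q$ and $B$, assigns to LRPS the variance of an oracle who knows the population projection. For isotropic errors and $k=r$ this is $rp/n$, a fraction $r/q$ of the OLS error. They also observe that their projection, unlike that of RRR, is chosen without the covariates. It can therefore be estimated from additional \emph{unpaired} responses, such as expression profiles for which the explanatory variables were not measured. How many of these are needed before the oracle error can be achieved uniformly in $B$? With fewer, how far can LRPS be improved?

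This article answers both questions with exact constants, for Gaussian covariates, isotropic Gaussian errors of known variance, and $p=o(\min\{n,q\})$. As the number $m$ of unpaired responses grows, the minimax MSE passes through two transitions. Up to $m=q$, it is asymptotically the same as if the missing covariates had been observed. It then decreases more slowly, along an explicit curve. If $r=o(p)$, it reaches the oracle value at $m=\frac43n^2q/p^2$, and further unpaired responses give no first-order gain. The lower bounds apply to all estimators. They are attained by pre-smoothing with suitable weights on the principal components in place of a projection.

Section \ref{sec:main} introduces the model, states the results and compares them with earlier work. Section \ref{sec:conc} discusses their limitations. All proofs are in Appendix \ref{app}.

\section{Pre-smoothing with unpaired responses}\label{sec:main}

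Consider the model
\begin{equation}\label{eq:model}
Y=XB+E\in\mathbb R^{n\times q},\qquad Y'=X'B+E'\in\mathbb R^{m\times q},
\end{equation}
where $B\in\mathbb R^{p\times q}$ and all entries of $X,X',E,E'$ are independent $\mathcal N(0,1)$. We observe $(X,Y,Y')$ but not $X'$. For a given $1\le r\le p$, the minimax MSE is
\[
\cR=\inf_{\check B}\ \sup_{\operatorname{rank}(B)\le r}\MSE(\check B),\qquad \MSE(\check B)=\E\|\check B-B\|_F^2 ,
\]
where the infimum is over all estimators. The singular values of $B$ are unknown and unrestricted, and for $r=p$ nothing at all is assumed about $B$. Limits are taken along sequences $(n,m,p,q,r)$ with
\begin{equation}\label{eq:regime}
p=o(\min\{n,q\}).
\end{equation}
No relation between $n$ and $q$ is imposed.

Let $S=Y'^\top Y'$, and let $\hat W_k$ be the projection onto its $k$ leading eigenvectors, with ties broken arbitrarily. For $m\ge1$ put
\[
T=\frac{S-(m+q)I_q}{\sqrt{mq}} .
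\]
On this scale the upper edge of the noise spectrum is at $2$. Let $\hat B=(X^\top X)^{-1}X^\top Y$ be the OLS estimator.

\begin{definition}[Pre-smoothed estimators]
A \emph{smoother} is a symmetric matrix $0\preceq A\preceq I_q$ computed from $Y'$. Applying OLS to the smoothed responses $YA$ gives $\hat BA$, and applying RRR gives
\[
\bar B_A\in\arg\min_{\operatorname{rank}(C)\le r}\|YA-XC\|_F .
\]
In particular, $\tilde B_k=\hat B\hat W_k$ is LRPS with the projection learnt from $Y'$, and $\bar B_I$ is ordinary RRR.
\end{definition}

\subsection{Theoretical limits of estimation}

Define $m_*=\min\{m,\sqrt{mq}\}$ and the effective sample size
\begin{equation}\label{eq:nstar}
n_*=\begin{cases}
n+m,& m\le q,\\[2pt]
\sqrt{mq}+\dfrac n2+\sqrt{\dfrac{n^2}4+n(\sqrt{mq}-q)},& m\ge q.
\end{cases}
\end{equation}

\begin{theorem}[Effective sample size]\label{thm:one}
Under \eqref{eq:model} and \eqref{eq:regime}, $\cR\ge(1-o(1))\,rq/n_*$ for every sequence $m$. If $m=o(n^2q/p^2)$, then
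\[
\cR\sim \frac{rq}{n_*},
\]
and this value is attained by $\bar B_A$ for an explicit smoother $A$.
\end{theorem}

For $m\le q$ the missing covariates thus cost nothing to first order, whereas $n_*\le n+m-(\sqrt m-\sqrt q)^2$ for $m>q$.

The optimal smoother depends on the limiting ratios of the dimensions. If $m_*=o(n)$, one can take $A=I_q$. Otherwise, if $m\le(1+o(1))q$ or $n=o(m_*)$, one can average the identity and the LRPS projection:
\begin{equation}\label{eq:mix}
A=\frac{nI_q+m_*\hat W_r}{n+m_*}.
\end{equation}
The remaining case is $\sqrt{q/m}\to c\in[0,1)$ and $n/\sqrt{mq}\to\alpha\in(0,\infty)$. Let $u\in(0,1)$ solve $(1-c)(1-u)^2=\alpha u$, and put $s_*=1-c+cu$. Then $A=w(T)$ is optimal, where
\begin{equation}\label{eq:res}
w(x)=\frac{\alpha(1+cu)}{s_*\,(u+u^{-1}-x)}\quad(x\le2),\qquad w(x)=1\quad(x>2).
\end{equation}
This smoother retains every principal component, with a weight that increases towards the edge of the noise spectrum.

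The second theorem covers the larger values of $m$.

\begin{theorem}[Threshold for the oracle error]\label{thm:two}
Under \eqref{eq:model} and \eqref{eq:regime}, suppose that $r=o(p)$ and $mp^2/(n^2q)\to\theta^2$ with $0<\theta\le\infty$. Then
\[
\cR\sim\Phi(\theta)\,\frac{rp}{n},\qquad
\Phi(\theta)=\max_{0\le s\le1}\left\{\frac s\theta+\frac{1-s^2}{1+\theta s-s^2}\right\},\qquad\Phi(\infty)=1 .
\]
Moreover, $\Phi(\theta)=1$ if $\theta^2\ge4/3$, and $\Phi(\theta)>1$ otherwise.
\end{theorem}

For $\theta=\infty$ this value is attained by LRPS. For finite $\theta$ it is approached by $\hat Bw_\delta(T)$ as $\delta\downarrow0$, where
\begin{equation}\label{eq:shrink}
w_\delta=\min\Bigl\{1,\frac{(w_0-\delta)_+}{1-2\delta}\Bigr\},\qquad
w_0(x)=\frac{\sqrt{x^2-4}}{\theta+\sqrt{x^2-4}}\ \ (x>2),\qquad w_0(x)=0\ \ (x\le2).
\end{equation}
When $m=o(n^2q/p^2)$ we have $p/n=o(q/n_*)$. Hence, for $r=o(p)$, the two theorems together show that
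\[
\cR\sim \frac{rp}n\quad\Longleftrightarrow\quad m\ge\Bigl(\frac43-o(1)\Bigr)\frac{n^2q}{p^2}.
\]

\subsection{Relation to LRPS and reduced rank regression}

From now on, suprema over $B$ are taken over matrices of rank at most $r$.

\begin{proposition}[Worst-case errors of RRR and LRPS]\label{prop}
Under \eqref{eq:model} and \eqref{eq:regime}, $\sup_B\MSE(\bar B_I)\sim rq/n$. If $r=o(m)$, then
\[
\sup_B\MSE(\tilde B_r)\sim\frac{rp}n+\frac{rq}{m_*}.
\]
If the rank-$r$ projection is instead computed from all $n+m$ responses, then for any $m\ge0$ the worst-case MSE of LRPS is at least $(1-o(1))\,rq/\min\{n+m,\sqrt{(n+m)q}\}$.
\end{proposition}

For $m=0$, the last statement concerns the estimator of \cite{tian} itself, with $k=r$. Its worst-case MSE is at least $(1-o(1))\,r\max\{q/n,\sqrt{q/n}\}$, which is far above $rp/n$. The excess is the cost of estimating the projection, a term that is discarded in the proof of \cite[Theorem 1]{tian}. We do not use that theorem.

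As an example, take $n=q$ and $m=9q$. The limiting worst-case errors of RRR and $\tilde B_r$ are $r$ and $r/3$, whereas $\cR\sim r/5$. The next result gives the largest gap of this kind.

\begin{corollary}[Largest possible improvement]\label{cor}
Under \eqref{eq:model} and \eqref{eq:regime}, let $\mathcal M$ be the smaller of the worst-case errors of $\bar B_I$ and $\tilde B_r$. For every sequence $m$,
\[
\limsup\frac{\mathcal M}{\cR}\le\frac{3+\sqrt5}2 .
\]
The ratio converges to this value if $q=o(n)$ and $m\sim n^2/q$. If in addition $r=p$, then for every deterministic sequence $k$ the worst-case MSE of $\tilde B_k$ eventually exceeds $1.53\,\cR$.
\end{corollary}

\subsection{Other related work}

Without unpaired data, minimax rates for low-rank regression are given in \cite{bunea,rohde}, and sharp constants for the related denoising problem are studied in \cite{donohogavish}. Brogat-Motte et al.\ \cite{brogat} use unpaired outputs to learn a projection for kernel regression, and prove upper bounds on the excess risk.

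The closest results concern the semi-supervised symmetric Gaussian mixture, which is \eqref{eq:model} with a single covariate taking the values $\pm1$. Lelarge and Miolane \cite{lelarge} compute its Bayes classification risk for a known signal strength and proportional dimensions. \c Tifrea et al.\ \cite{tifrea} obtain minimax rates at a given signal strength, up to logarithms, and these rates anticipate the order of magnitude of $n_*$. They show that combining the two samples cannot improve on both the supervised and the unsupervised rate, and they call for an analysis of constants. Our theorems give such constants for Gaussian covariates, with unknown and unequal signal strengths, growing rank, and arbitrary ratios between $n$, $m$ and $q$. Theorem \ref{thm:two} has no counterpart with one covariate, since it balances the cost of learning the row space of $B$ against that of learning its column space.

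Several of our tools are borrowed. The Schur complement calculation in Lemma \ref{lem:spec}, and its limits for fixed rank, are familiar from spiked models \cite{paul,bgn,noiry,feldman}; we prove a version that is uniform in $B$ and allows growing rank. Shrinking outlying components as in \eqref{eq:shrink} is in the spirit of \cite{gavish}. Resolvents of unlabelled data are used for classification in \cite{mai}, and the value of non-outlying components in regression is noted in \cite{green}. The lower bounds use the Bayesian covariance inequality of \cite{weinstein} with integration by parts on a homogeneous space; see \cite{wahl} for a related van Trees argument. The sharp constants come from weighting the scores by resolvents of $T$.

\section{Conclusions}\label{sec:conc}

In the model studied here, weighted pre-smoothing followed by OLS or RRR is asymptotically minimax in the regimes of Theorems \ref{thm:one} and \ref{thm:two}. Replacing the LRPS projection by weights gains a constant factor. The oracle error is a more demanding target: for $r=o(p)$, no estimator reaches it uniformly with fewer than $(4/3-o(1))n^2q/p^2$ unpaired responses.

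The results are asymptotic, and the upper bounds require isotropic errors of known variance. Theorem \ref{thm:one} also uses the rank bound $r$. When $r$ is comparable to $p$ and $m$ is comparable to $n^2q/p^2$, our bounds determine $\cR$ only within a factor of two. The case in which $p$ is comparable to $n$ or $q$ is not treated.

\appendix
\section{Proof of theoretical results}\label{app}

By passing to subsequences, we may assume that every ratio of dimensions used below converges in $[0,\infty]$. In particular, $\gamma:=\sqrt{q/m}\to c\in[0,\infty]$. We write $\|\cdot\|$ for the operator norm.

\subsection{Preliminary results}

For $z\notin[-2,2]$, let $g=g(z)$ be the solution of $g+1/g=z$ with $|g|<1$. We use three standard facts about a matrix $Z$ with independent $\mathcal N(0,1)$ entries.

\begin{itemize}
\item[(F1)] If $Z$ is $d\times k$ and $C$ is a fixed symmetric matrix, real or complex, then the $L^j$ norm of $\|ZCZ^\top-\tr(C)I_d\|$ is at most $K_j(\sqrt d\,\|C\|_F+d\|C\|)$. This is the Hanson--Wright inequality combined with a net of the sphere \cite[Sections 4.4 and 6.2]{vershynin}.
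\item[(F2)] If $Z$ is $k\times d$, its singular values lie in $[\,|\sqrt k-\sqrt d|-x,\ \sqrt k+\sqrt d+x]$ with probability at least $1-2e^{-x^2/2}$ \cite{davidson}. If $d=o(k)$, then $\|Z^\top Z/k-I\|$ and $\|k(Z^\top Z)^{-1}-I\|$ tend to zero in every $L^j$; for the negative moments see \cite[Proposition 10.4]{halko}.
\item[(F3)] If $Z$ is $m\times q$, with $m,q\to\infty$ and $c<\infty$, then the empirical spectral law of $\{Z^\top Z-(m+q)I\}/\sqrt{mq}$ converges weakly in probability to the law $\nu$ with $\int(z-x)^{-1}\nu(dx)=g/(1+cg)$ \cite{mp,baiyin}.
\end{itemize}

\paragraph{Limiting measures.}
Suppose that $c<\infty$. For $t\ge0$, let $\mu_t$ be the spectral measure, at the first coordinate, of the Jacobi matrix with diagonal $(t-c,0,0,\dots)$ and off-diagonal $(\sqrt{1+ct},1,1,\dots)$. Its Stieltjes transform is
\begin{equation}\label{eq:G}
G_t(z)=\int\frac{\mu_t(dx)}{z-x}=\frac1{z-t+c-(1+ct)g}=\frac{g}{(1-tg)(1+cg)} .
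\end{equation}
Thus $\mu_0=\nu$, no $\mu_t$ has an atom in $[-2,2]$, and $\mu_t$ is supported in $(-\infty,2]$ if $t\le1$. Put $\kappa_t=t\mu_t$ and $\kappa_\infty=c\nu$. Comparing Stieltjes transforms, with the help of $z-s-1/s=(s-g)(1-sg)/(sg)$, gives
\begin{align}
\kappa_{1/s}&=\frac{s+c}{1+cs}\,\mu_s+\frac{1-s^2}{s(1+cs)}\,\delta_{s+1/s}&&(0<s\le1),\label{eq:atom}\\
t\,d_t(x)\,\mu_t(dx)&=\nu(dx),\qquad d_t(x):=\frac{t+1/t-x}{1+ct}&&(0<t<\infty).\label{eq:dt}
\end{align}
Since $s\le(s+c)/(1+cs)$ for $s\in[0,1]$, it follows that for every $t\in[0,\infty]$,
\begin{equation}\label{eq:dom}
\kappa_t\le\frac{s+c}{1+cs}\,\mu_s\quad\text{on }(-\infty,2],\qquad s=\min\{t,1/t\}.
\end{equation}

\paragraph{Coordinates.}
Write $B^\top B=V\diag(\gamma t_1,\dots,\gamma t_r)V^\top$, where $(V,V_\perp)$ is orthogonal and $V$ is $q\times r$. Let $D=\diag(\sqrt{1+\gamma t_j})$. Then
\[
Y'V=\Xi D,\qquad Y'V_\perp=N,
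\]
where $(\Xi,N)$ is an $m\times q$ standard Gaussian matrix. By interlacing, the $(r+1)$th largest eigenvalue of $S$ is at most $\|N\|^2$. Since $r=o(q)$, interlacing also shows that (F3) applies to $T$ and to $\{N^\top N-(m+q)I\}/\sqrt{mq}$.

\begin{lemma}\label{lem:ui}
Let $\tau\ge\|N\|^2$, and let $Q$ be the spectral projection of $S$ for $[0,\tau]$. Then $\|BQ\|^2\le\tau\|(\Xi^\top\Xi)^{-1}\|$. Suppose further that $r=o(m)$, $c<\infty$ and $\tau=\max\{\|N\|^2,\,m+q+K\sqrt{mq}\}$ for a fixed $K>0$. Then $\|BQ\|^2/\gamma$ is eventually bounded in $L^2$, uniformly in $B$.
\end{lemma}

\begin{proof}
Let $x=Vx_1+V_\perp x_2$ be a unit vector in the range of $Q$, and let $x'=Vx_1-V_\perp x_2$. Since $\|Sx-\tau x/2\|\le\tau/2$,
\[
\|\Xi Dx_1\|^2-\|Nx_2\|^2=\langle Sx,x'\rangle\le\frac\tau2\bigl(1+\langle x,x'\rangle\bigr)=\tau\|x_1\|^2 .
\]
Hence $\|\Xi Dx_1\|^2\le\tau$. The first claim follows because $\|Bx\|\le\|Dx_1\|$.

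Let $\Delta=\|(\Xi,N)^\top(\Xi,N)-mI\|$. The vector $(Dx_1,x_2)$ has squared norm $1+\|Bx\|^2$, so $(m-\Delta)(1+\|Bx\|^2)\le x^\top Sx\le\tau$. Therefore
\[
m\|BQ\|^2\le\tau-m+\Delta\bigl(1+\tau\|(\Xi^\top\Xi)^{-1}\|\bigr).
\]
By (F1) and $\|N\|^2\le m+\Delta$, both $\Delta$ and $\tau-m$ are $O(\sqrt{mq})$ in every $L^j$. The last factor is bounded in every $L^j$ by (F2).
\end{proof}

\begin{lemma}\label{lem:spec}
Suppose that $r=o(\min\{m,q\})$, that $c<\infty$, and that the empirical law of $t_1,\dots,t_r$ converges to a law $\pi$ on $[0,\infty]$. Let $f$ be bounded, and continuous except possibly at $2$.
\begin{itemize}
\item[(a)] If $f$ vanishes near $+\infty$, then $(r\gamma)^{-1}\E\tr\{Bf(T)B^\top\}\to\iint f\,d\kappa_t\,\pi(dt)$.
\item[(b)] If all $t_j$ equal a fixed $t$, then $\|V^\top f(T)V-(\int f\,d\mu_t)I_r\|\to0$ in every $L^j$.
\item[(c)] If $c=0$, and $f$ is Lipschitz, zero on a neighbourhood of $(-\infty,2]$ and constant near $+\infty$, then $r^{-1}\E\tr f(T)\to\int_{(1,\infty]}f(t+1/t)\,\pi(dt)$.
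\end{itemize}
\end{lemma}

\begin{proof}
Fix a non-real $z$, and put $\lambda=m+q+z\sqrt{mq}$ and $C=\lambda(\lambda-NN^\top)^{-1}$. Schur's formula gives
\[
V^\top(z-T)^{-1}V=D^{-1}F^{-1}D^{-1},\qquad F=\frac{\lambda D^{-2}-\Xi^\top C\,\Xi}{\sqrt{mq}} .
\]
At most $q$ eigenvalues of $C$ differ from $1$, and these are $O(1/\gamma)$. Thus $\|C\|=O(1/\gamma)$ and $\|C\|_F^2=O(m)$. By (F1), conditionally on $N$, we get $\|\Xi^\top C\,\Xi-\tr(C)I\|=o_P(\sqrt{mq})$. By (F3) and the identity $1+c^2+cz=(1+cg)(1+c/g)$,
\[
\tr C=m-(q-r)+\lambda\tr(\lambda-N^\top N)^{-1}=m+\sqrt{mq}\,\{g+o_P(1)\}.
\]
Consequently
\begin{equation}\label{eq:F}
\|F-\diag(a_j)\|=o_P(1),\qquad a_j=\frac{z+\gamma-t_j}{1+\gamma t_j}-g=\frac{(1-t_jg)(1+\gamma g)}{g(1+\gamma t_j)},
\end{equation}
where the error does not depend on the $t_j$. The imaginary parts of $z$ and $g$ have opposite signs, so $|a_j|\ge|\operatorname{Im}g|>0$. It follows that $F^{-1}=\diag(a_j^{-1})(I+o_P(1))$.

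(a) The random measure $\Lambda(f)=(r\gamma)^{-1}\tr\{Bf(T)B^\top\}$ has Stieltjes transform
\[
\frac1r\sum_{j=1}^r\frac{t_jg}{(1-t_jg)(1+\gamma g)}+o_P(1),
\]
because the summands are bounded uniformly in $t_j\ge0$. As $t_j\to\infty$, a summand tends to $cG_0(z)-1$, which has the same imaginary part as the transform of $\kappa_\infty$. The imaginary part of the display therefore converges to the Poisson integral associated with $\int\kappa_t\,\pi(dt)$. This implies vague convergence of $\Lambda$ in probability, and the limit has no atom at $2$.

With probability tending to one, the spectrum of $T$ is bounded below by a constant. For $c>0$ this holds since $S\succeq0$, and for $c=0$ it follows from (F2) and $D\succeq I$. Hence $\Lambda(f)$ converges in probability. Lemma \ref{lem:ui} and $\|BQ\|_F^2\le r\|BQ\|^2$ give uniform integrability.

(b) Here $\|V^\top(z-T)^{-1}V-G_t(z)I\|=o_P(1)$. For any random unit vector $e\in\mathbb R^r$, the spectral measure of $T$ at $Ve$ thus converges weakly in probability to $\mu_t$. Take $e$ to be an eigenvector that attains the norm in question, and use the boundedness of $f$.

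(c) Let $z>2$ be real. By (F2), $\lambda-\|N\|^2\ge(z-2)\sqrt{mq}/2$ outside an event whose probability is exponentially small in $q$. The derivation of \eqref{eq:F} then remains valid. By the inertia formula for Schur complements, the number of eigenvalues of $T$ above $z$ equals the number of negative eigenvalues of $F$. Now $a_j$ has the sign of $1-t_jg$, and is bounded away from zero when $t_j$ is bounded away from $1/g$. By Weyl's inequality, the expected number divided by $r$ tends to $\pi\{t>1:\ t+1/t>z\}$, for all but countably many $z$. Integrating against $f'(z)\,dz$ proves the claim.
\end{proof}

Every sequence of matrices $B$ has a subsequence along which $\pi$ exists. An upper bound on these limits that holds for every $t\in[0,\infty]$ is therefore asymptotically uniform in $B$.

\begin{lemma}\label{lem:bias}
If $r=o(\min\{m,q\})$, then $\sup_B\E\|B(I-\hat W_r)\|_F^2\le(1+o(1))\,rq/m_*$.
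\end{lemma}

\begin{proof}
In Lemma \ref{lem:ui} we have $I-\hat W_r\preceq Q$. If $c=\infty$, take $\tau=\|N\|^2$. The resulting bound is $r\,\E\|N\|^2\,\E\|(\Xi^\top\Xi)^{-1}\|\sim rq/m$.

Now let $c<\infty$. Take a continuous $f$ with values in $[0,1]$, equal to $1$ below $2+\delta$ and to $0$ above $2+2\delta$. By (F2), $I-\hat W_r\preceq f(T)$ with probability tending to one. The complementary event contributes $o(r\gamma)$, by Lemma \ref{lem:ui}. By \eqref{eq:dom}, $\kappa_t(-\infty,2]\le\max\{1,c\}$. By \eqref{eq:atom}, an atom of $\kappa_t$ at $x>2$ has mass at most $\sqrt{x^2-4}$. Hence $\int f\,d\kappa_t\le\max\{1,c\}+O(\sqrt\delta)$, uniformly in $t$. Apply Lemma \ref{lem:spec}(a), let $\delta\downarrow0$, and note that $\gamma\max\{1,\gamma\}=q/m_*$.
\end{proof}

In what follows, $\Gamma=(X^\top X)^{1/2}$ and $Z=\Gamma^{-1}X^\top E$. The $p\times q$ matrix $Z$ is standard Gaussian and independent of $(X,Y')$.

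\begin{lemma}\label{lem:rrr}
Put $L(A,B)=\E\|B(I-A)\|_F^2+(r/n)\,\E\tr A^2$, and assume \eqref{eq:regime}. For each $\varepsilon>0$ there is a constant $K_\varepsilon$ such that eventually, for all smoothers $A$ and all $B$ of rank at most $r$,
\[
\MSE(\bar B_A)\le(1+\varepsilon)L(A,B)+K_\varepsilon\,rp/n .
\]
\end{lemma}

\begin{proof}
Let $M=\Gamma BA+ZA$. Then $\Gamma\bar B_A=\hat JM$, where $\hat J$ projects onto the $r$ leading left singular vectors of $M$. Let $P$ project onto the sum of the row spaces of $B$ and $BA$, so that $P$ has rank at most $2r$. Put $v=\tr\{A(I-P)A\}\le\tr A^2$, and write
\[
M(I-P)M^\top=ZA(I-P)AZ^\top=vI_p+\cE .
\]
Conditionally on $(X,Y')$, we have $\E\|ZAP\|_F^2\le2rp$ and, by (F1), $\E\|\cE\|\le K_1(\sqrt{pv}+p)$.

Let $J$ be a rank-$r$ projection whose range contains that of $\Gamma B$. The inequality $\tr(\hat JMM^\top)\ge\tr(JMM^\top)$ gives
\[
\|(I-\hat J)MP\|_F^2\le\|(I-J)MP\|_F^2+2r\|\cE\|\le\|ZAP\|_F^2+2r\|\cE\| .
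\]
The two orthogonal parts of the error satisfy
\begin{align*}
\Gamma(\bar B_A-B)P&=-\Gamma B(I-A)+ZAP-(I-\hat J)MP,\\
\|\Gamma(\bar B_A-B)(I-P)\|_F^2&\le r(v+\|\cE\|).
\end{align*}
By Young's inequality, for any $\varepsilon'>0$ the conditional mean of $\|\Gamma(\bar B_A-B)\|_F^2$ is at most
\[
(1+\varepsilon')\bigl\{\|\Gamma\|^2\|B(I-A)\|_F^2+r\tr A^2\bigr\}+K_{\varepsilon'}rp .
\]
Multiply by $\|\Gamma^{-1}\|^2$ and take expectations. The matrices $\Gamma$ and $A$ are independent, and (F2) gives $n\E\|\Gamma^{-1}\|^2\to1$ and $\E\|\Gamma^{-1}\|^2\|\Gamma\|^2\to1$.
\end{proof}

\subsection{Tools for the lower bounds}

We first record two elementary bounds:
\begin{equation}\label{eq:easy}
\cR\ge\frac{rq}{n+m},\qquad \cR\ge\frac{rp}n .
\end{equation}
For the first, reveal $X'$ and restrict $B$ to be zero outside its first $r$ rows. OLS is minimax in this submodel, with risk $rq/(n+m-r-1)$.

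For the second, take $B=aB_0+B_1$. Here $B_0$ has $I_r$ as its upper left block and zeros elsewhere, and $B_1$ ranges over a fixed ball of matrices that vanish outside the first $r$ columns. As $a\to\infty$, the laws of $Y'$ for different $B_1$ merge uniformly in total variation. Estimators of $B_1$ may be taken to lie in the ball, so the loss is bounded. Hence $\cR$ is at least the minimax risk over the ball based on $(X,Y)$ alone. As the radius grows, this tends to $rp/(n-p-1)$.

For the sharp bounds, fix $t\in(0,\infty)$, put $b=\gamma t$, and use the prior
\[
B=\sqrt b\,UV^\top,
\]
where $U$ ($p\times r$) and $V$ ($q\times r$) are independent, uniformly distributed matrices with orthonormal columns. Let $\mathcal D=(X,Y,Y')$. Suppose that $\Psi$ is square integrable and $\E[\Psi\mid\mathcal D]=0$. Then $\E\langle\Psi,B-\check B\rangle=\E\langle\Psi,B\rangle$ for every estimator $\check B$ of finite Bayes risk. The Cauchy--Schwarz inequality gives
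\begin{equation}\label{eq:cs}
\cR\ge b\,\frac{(\E\langle\Psi,UV^\top\rangle)^2}{\E\|\Psi\|_F^2}.
\end{equation}

Put $H=X^\top E/(n\sqrt b)=\Gamma Z/(n\sqrt b)$. This matrix is centred and independent of $(U,V,Y')$. With $\Pi=I-VV^\top$, define
\[
\xi=\frac1q\Bigl\{\Pi\Bigl(nbH^\top U+\frac b{1+b}SV\Bigr)-(q-r)V\Bigr\},\qquad
\chi=(I-UU^\top)HV-\frac{p-r}{nb}\,U .
\]
For random matrices, $o(1)$ and $O(1)$ now refer to the operator norm in every $L^j$. A remainder $o(1)$ of rank at most $r$ has mean squared Frobenius norm $o(r)$.

\begin{lemma}\label{lem:score}
We have
\begin{equation}\label{eq:zero}
\E[\xi\mid\mathcal D,U]=0,\qquad \E\Bigl[\xi V^\top+\frac rq\Pi\Bigm|\mathcal D\Bigr]=0,\qquad \E[\chi\mid\mathcal D,V]=0 .
\end{equation}
If $c<\infty$ and $n=O(\sqrt{mq})$, then there is an $r\times r$ matrix $\cE=o(1)$ such that
\begin{equation}\label{eq:xi}
\xi=\frac{nb}qH^\top U-\frac{1+ct}{1+\gamma t}\,t\,d_t(T)V+V\cE .
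\end{equation}
\end{lemma}

\begin{proof}
Up to terms free of $(U,V)$, the log-likelihood is
\[
\ell=-\tfrac12\|Y-\sqrt b\,XUV^\top\|_F^2+\frac b{2(1+b)}\tr(V^\top SV).
\]
Thus $\nabla_V\ell=nbH^\top U+\frac b{1+b}SV$ and $\nabla_U\ell=nbHV$. Given the other columns, a column $v$ of $V$ is a priori uniform on a unit sphere of dimension $q-r$, whose tangent projection at $v$ is $\Pi$. For smooth $f$, the divergence theorem on this sphere reads
\[
\int\Pi\nabla f\,dv=(q-r)\int fv\,dv .
\]
The choice $f=e^\ell$ gives the first identity in \eqref{eq:zero}. Taking $f$ to be $e^\ell$ times a coordinate of $v$, and summing over the $r$ columns, gives the second. The third is the first applied to $U$.

Since $V^\top SV=(1+b)\Xi^\top\Xi$,
\[
\xi=\frac{nb}qH^\top U+\frac{b}{q(1+b)}SV-V\Bigl\{\frac{nb}qV^\top H^\top U+\frac bq\Xi^\top\Xi+\Bigl(1-\frac rq\Bigr)I\Bigr\}.
\]
Here $\|U^\top HV\|=O(\sqrt{r/(nb)})$ and $nb=O(q)$. Also $\|\Xi^\top\Xi-mI\|=O(\sqrt{mr})$ and $b\sqrt m=t\sqrt q$. The matrix in braces is therefore $(1+bm/q)I+O(\sqrt{r/q})$. Finally,
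\[
\frac{b}{q(1+b)}S-\Bigl(1+\frac{bm}q\Bigr)I=-\frac{(1+t^2)I-tT}{1+\gamma t},
\]
which proves \eqref{eq:xi}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}

From \eqref{eq:nstar},
\[
n+m_*\le n_*\le n+m_*+\sqrt{n(m_*-q)_+}.
\]
Hence $n_*\sim n+m_*$ if $c\ge1$, or if $n/m_*$ tends to $0$ or $\infty$. If $m=o(n^2q/p^2)$, the same inequalities and \eqref{eq:regime} give $p/n=o(q/n_*)$. By Lemma \ref{lem:rrr}, the upper bound then follows once we find $A$ with $\sup_BL(A,B)\le(1+o(1))\,rq/n_*$.

\subsubsection*{The case when $c<1$ and $n/\sqrt{mq}\to\alpha\in(0,\infty)$}

Here $n_*/\sqrt{mq}\to\eta$, where $\eta-1$ is the positive root of $y^2=\alpha(y+1-c)$. Thus $rq/n_*\sim r\gamma/\eta$. With $u$ and $s_*$ as in \eqref{eq:res}, substitution gives
\begin{equation}\label{eq:alg}
\begin{gathered}
\eta-1=\frac{(1-c)(1-u)}u=\frac{\alpha}{1-u},\qquad s_*=\eta u,\\
s_*+c=1+cu,\qquad 1-s_*u=(1-u)(1+cu).
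\end{gathered}
\end{equation}
We have $0\le w\le1$, since $w(2)=1-c^2u/s_*$. Evaluating \eqref{eq:G} and its derivative at $z=u+1/u$ shows that, for $0\le s\le1$,
\begin{equation}\label{eq:mom}
\omega(s):=\int w\,d\mu_s=\frac{\alpha}{\eta(1-su)},\qquad
\int w^2\,d\mu_s=\omega(s)^2\Bigl\{1+\frac{(1+cs)u^2}{1-u^2}\Bigr\}.
\end{equation}

\paragraph{Upper bound.}
Take $A=w(T)$. By Lemma \ref{lem:spec}(a), \eqref{eq:dom} and (F3),
\begin{equation}\label{eq:ub}
\limsup\sup_B\frac{L(A,B)}{r\gamma}\le\max_{0\le s\le1}\beta(s)+\frac1\alpha\int w^2d\nu ,
\end{equation}
where, by \eqref{eq:mom},
\[
\beta(s):=\frac{s+c}{1+cs}\int(1-w)^2d\mu_s=\frac{s+c}{1+cs}\{1-\omega(s)\}^2+\frac{(s+c)u^2}{1-u^2}\,\omega(s)^2 .
\]
We claim that the rational function $\beta$ attains its maximum over $[0,1]$ at $s_*$. At that point \eqref{eq:alg} yields
\[
1-\omega=\frac{1+cs_*}{\eta(1+cu)},\qquad u\omega=\frac{(1-c)(1-u)}{\eta(1+cu)},\qquad \omega'=\frac{1-c}{\eta(1+cu)^2}.
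\]
Therefore
\begin{align*}
\beta_*:=\beta(s_*)&=\frac1{\eta^2(1+cu)}\Bigl\{1+cs_*+(1-c)^2\frac{1-u}{1+u}\Bigr\}=\frac{1+s_*}{\eta^2(1+u)},\\
\beta'(s_*)&=\frac{(1-c^2)-2(1-c)+(1-c)^2}{\eta^2(1+cu)^2}=0 .
\end{align*}
The function $(1+cs)(1-su)^2\{\beta_*-\beta(s)\}$ is thus a polynomial of degree at most three with a double root at $s_*$. Its coefficient of $s^3$ is $u^2(c\beta_*-1)$, and $\beta(-c)=0$. These facts identify it as
\[
(s-s_*)^2\bigl\{\beta_*(1-c^2)-u^2(1-c\beta_*)(s+c)\bigr\}.
\]
The affine factor is positive at $s=-c$. At $s=1$ it equals $(1+c)\{\beta_*(1-c+cu^2)-u^2\}$. This is non-negative, because $\beta_*\ge\eta^{-2}=u^2/s_*^2$, and $1-c+cu^2\ge s_*^2$ by convexity. The claim follows.

By \eqref{eq:alg} and \eqref{eq:mom}, the right side of \eqref{eq:ub} is therefore
\[
\frac{1+s_*}{\eta^2(1+u)}+\frac{\eta-1}{\eta^2(1+u)}=\frac1\eta .
\]

\paragraph{Lower bound.}
Take $t=1/s_*$ in the prior, and let $\phi(x)=\mathbf 1\{x\le2\}/\{\alpha+d_t(x)\}$. Both $\phi$ and $\phi d_t$ are bounded. By \eqref{eq:alg},
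\[
u+\frac1u-t-\frac1t=\frac{(s_*-u)(1-s_*u)}{s_*u}=\frac{\alpha(1+cu)}{s_*}=\alpha(1+ct).
\]
Hence $\alpha\phi=w$ on $(-\infty,2]$, and $\int\phi\,d\nu=\omega(0)/\alpha=1/\eta$.

Let $\Psi=-U\xi^\top\phi(T)$, so that $\E[\Psi\mid\mathcal D]=0$ by \eqref{eq:zero}. We expand $\xi$ by \eqref{eq:xi}. Terms linear in $H$ have mean zero, $nb/q\to\alpha t$, and $\E\|\phi(T)H^\top U\|_F^2=r\,\E\tr\phi(T)^2/(nb)$. Lemma \ref{lem:spec}(b), (F3) and \eqref{eq:dt} now give
\begin{align*}
r^{-1}\E\langle\Psi,UV^\top\rangle&\to t\int\phi\,d_t\,d\mu_t=\int\phi\,d\nu=\frac1\eta,\\
r^{-1}\E\|\Psi\|_F^2&\to\alpha t\int\phi^2d\nu+t^2\int\phi^2d_t^2\,d\mu_t=t\int\phi^2(\alpha+d_t)\,d\nu=\frac t\eta .
\end{align*}
By \eqref{eq:cs}, $\cR\ge(1-o(1))\,r\gamma/\eta$.

\subsubsection*{The remaining cases}

In all remaining cases $n_*\sim n+m_*$.

\paragraph{Upper bound.}
If $m_*=o(n)$, then $L(I,B)=rq/n\sim rq/n_*$. Otherwise $r=o(m)$. For the smoother \eqref{eq:mix}, Lemma \ref{lem:bias} gives
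\[
\sup_BL(A,B)\le(1+o(1))\frac{rq\,m_*}{(n+m_*)^2}+\frac rn\Bigl\{\frac{qn^2}{(n+m_*)^2}+r\Bigr\}=(1+o(1))\frac{rq}{n+m_*},
\]
where we used $r/n\le p/n=o(q/n_*)$.

\paragraph{Lower bound.}
If $c\ge1$, then $n_*\sim n+m$ and \eqref{eq:easy} applies. For $c<1$ we use the fact that $\cR$ is non-increasing in $n$ and in $m$. If $n=o(\sqrt{mq})$, increase $n$ to $\lceil\alpha\sqrt{mq}\rceil$ and apply the first case. As $\alpha\downarrow0$ we have $\eta\to1$, which gives the bound $(1-o(1))\,rq/m_*$. If $\sqrt{mq}=o(n)$, increase $m$ to $\lceil n^2/(\alpha^2q)\rceil$. As $\alpha\uparrow\infty$ we have $\eta/\alpha\to1$, which gives the bound $(1-o(1))\,rq/n$. None of the lower bounds used the condition $m=o(n^2q/p^2)$. \qed

\subsection{Proof of Theorem \ref{thm:two}}

For every smoother $A$, the independence of the two samples gives
\begin{equation}\label{eq:ols}
\MSE(\hat BA)=\E\|B(I-A)\|_F^2+\frac{p}{n-p-1}\,\E\tr A^2 .
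\end{equation}
The hypotheses imply that $p/(n\gamma)\to\theta$, $c=0$ and $n=o(\sqrt{mq})$. If $\theta=\infty$, the result follows from \eqref{eq:easy}, Lemma \ref{lem:bias} and \eqref{eq:ols} with $A=\hat W_r$. Assume from now on that $\theta<\infty$. We must show that $\cR/(r\gamma)\to\theta\Phi(\theta)$.

\paragraph{Upper bound.}
Take $A=w_\delta(T)$ from \eqref{eq:shrink}, with $0<\delta<1/2$, and apply Lemma \ref{lem:spec}(a) and (c) to \eqref{eq:ols}. The limit of $\MSE/(r\gamma)$ is an average over $t\sim\pi$. A value $t\le1$ contributes $t\le1\le\theta\Phi(\theta)$, and $t=\infty$ contributes $\theta\le\theta\Phi(\theta)$.

For $t=1/s\in(1,\infty)$, put $y=1/s-s$ and evaluate the weights at $s+1/s$, where $w_0=y/(\theta+y)$. By \eqref{eq:atom}, the contribution is
\[
s+y(1-w_\delta)^2+\theta w_\delta^2=s+\frac{\theta y}{\theta+y}+(\theta+y)(w_\delta-w_0)^2 .
\]
The first two terms on the right sum to at most $\theta\Phi(\theta)$. The last is at most $\theta\delta$, because $|w_\delta-w_0|\le\min\{\delta,1-w_0\}$. Now let $\delta\downarrow0$.

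\paragraph{Lower bound.}
Fix $s\in(0,1)$ and take $t=1/s$ in the prior. Then $p/(nb)\to h:=\theta s$ and $nb=o(q)$. Let $P$ be the spectral projection of $T$ for $(2,\infty)$, and let $\phi(x)=\mathbf 1\{x\le2\}/\{t\,d_t(x)\}$, which is bounded. By Lemma \ref{lem:spec}(b), \eqref{eq:atom} and \eqref{eq:dt},
\begin{equation}\label{eq:overlap}
V^\top PV=(1-s^2)I+o(1),\qquad \int\phi\,d\nu=s^2 .
\end{equation}
We construct one test matrix for each of the ranges of $I-P$ and $P$.

Since $(nb/q)\|H^\top U\|=O(\sqrt{nb/q})=o(1)$, the expansion \eqref{eq:xi} gives
\[
\Psi_1:=-U\xi^\top\phi(T)=U\{V^\top(I-P)+o(1)\}.
\]

For the second test matrix we use the observable quantity
\[
M=\frac{X^\top Y}{n\sqrt b}=\frac{X^\top X}{n}UV^\top+H .
\]
If $V_0$ is a bounded $q\times r$ matrix independent of $(X,E)$, then $\|HV_0\|=O(\sqrt{p/(nb)})=O(1)$, and so $MV_0=O(1)$. This applies to $\phi(T)V$ and $(I-P)V$. The remainders in \eqref{eq:xi} therefore stay $o(1)$ after multiplication by $M\phi(T)$. Moreover, by (F1)--(F3), \eqref{eq:overlap} and $p=o(q)$,
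\[
\frac{nb}qH\phi(T)H^\top=\frac{\Gamma}{\sqrt n}\,\frac{Z\phi(T)Z^\top}{q}\,\frac{\Gamma}{\sqrt n}=s^2I+o(1).
\]
Also $M(I-P)V=s^2U+H(I-P)V+o(1)$. The two terms $s^2U$ cancel, leaving
\[
M\phi(T)\xi=-H(I-P)V+o(1).
\]
Next, $r=o(p)$ gives $\|U^\top HV\|=O(\sqrt{r/p})=o(1)$, so that $\chi=HV-hU+o(1)$. Since $\phi(T)\Pi P=-\phi(T)VV^\top P$ and $r=o(q)$, we obtain
\[
\Psi_2:=-\chi V^\top P-M\phi(T)\Bigl(\xi V^\top+\frac rq\Pi\Bigr)P=\{hU-HPV+o(1)\}V^\top P .
\]

By \eqref{eq:zero}, both $\Psi_1$ and $\Psi_2$ have conditional mean zero given $\mathcal D$. They are orthogonal, because $\Psi_1P=0$ and $\Psi_2P=\Psi_2$. Using \eqref{eq:overlap} and $\E\|HPV\|_F^2=p\,\E\|PV\|_F^2/(nb)$, we find
\begin{align*}
r^{-1}\E\langle\Psi_1,UV^\top\rangle&\to s^2,& r^{-1}\E\|\Psi_1\|_F^2&\to s^2,\\
r^{-1}\E\langle\Psi_2,UV^\top\rangle&\to h(1-s^2),& r^{-1}\E\|\Psi_2\|_F^2&\to h(1-s^2)(h+1-s^2).
\end{align*}
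Apply \eqref{eq:cs} to $\Psi=\Psi_1+\Psi_2/(h+1-s^2)$. This gives
\[
\liminf\frac{\cR}{r\gamma}\ge\frac1s\Bigl\{s^2+\frac{h(1-s^2)}{h+1-s^2}\Bigr\}=s+\frac{\theta(1-s^2)}{1+\theta s-s^2}.
\]
The supremum of the right side over $s\in(0,1)$ is $\theta\Phi(\theta)$.

\paragraph{The threshold.}
We have
\[
\frac s\theta+\frac{1-s^2}{1+\theta s-s^2}-1=\frac{s\,\{1-\frac34\theta^2-(s-\theta/2)^2\}}{\theta(1+\theta s-s^2)} .
\]
This vanishes at $s=0$. It is non-positive on $[0,1]$ if $\theta^2\ge4/3$, and otherwise it is positive at $s=\theta/2<1$. \qed

\subsection{Proof of Proposition \ref{prop}}

The claim for RRR follows from Lemma \ref{lem:rrr} with $A=I$, and from \eqref{eq:easy} with $m=0$.

Let $\rho(m,q,r)=\sup_B\E\|B(I-\hat W_r)\|_F^2$. The expectation depends on $B$ only through $B^\top B$, so $\rho$ depends on neither $n$ nor $p$. Apply the lower bound of Theorem \ref{thm:one} to an auxiliary model with $r$ covariates and
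\[
n_0=\Bigl\lceil m_*\sqrt{r/\min\{m,q\}}\,\Bigr\rceil
\]
complete observations. In this model $r=o(n_0)$, $n_0=o(m_*)$ and $r/n_0=o(q/m_*)$. By \eqref{eq:ols},
\[
\rho(m,q,r)\ge(1-o(1))\frac{rq}{m_*}-\frac{r^2}{n_0-r-1}=(1-o(1))\frac{rq}{m_*}.
\]
Together with Lemma \ref{lem:bias}, this gives $\rho(m,q,r)\sim rq/m_*$. The second claim now follows from \eqref{eq:ols}.

Finally, any projection $W$ satisfies $\|\hat BW-B\|_F^2\ge\|B(I-W)\|_F^2$. The estimator based on all responses therefore has worst-case MSE at least $\rho(n+m,q,r)$. \qed

\subsection{Proof of Corollary \ref{cor}}

Suppose first that $m=o(n^2q/p^2)$. Proposition \ref{prop} gives $\mathcal M\le(1+o(1))\,rq/\max\{n,m_*\}$, while
\[
n_*\le m_*+\frac n2+\sqrt{\frac{n^2}4+nm_*}\le\frac{3+\sqrt5}2\max\{n,m_*\}.
\]
Theorem \ref{thm:one} then gives the bound. If $q=o(n)$ and $m\sim n^2/q$, all these inequalities are asymptotic equalities.

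Suppose instead that $mp^2/(n^2q)$ is bounded away from zero. Then $n_*\sim m_*$. By Theorem \ref{thm:one} and \eqref{eq:easy}, $\cR\ge(1-o(1))\max\{rq/m_*,rp/n\}$. Hence $\limsup\mathcal M/\cR\le2$.

For the last claim we have $c=0$, $\alpha=1$ and $r=p$, and $\nu$ is the semicircle law. Take all $t_j=1$, and let $k/q\to\nu[x_0,2]$ with $x_0\in[-2,2]$. If $-2<x_1<x_0$, then by (F3), with probability tending to one, $\hat W_k$ omits every eigenvector of $T$ with eigenvalue at most $x_1$. By \eqref{eq:ols}, Lemma \ref{lem:spec}(a) and \eqref{eq:dt},
\[
\liminf\frac{\MSE(\tilde B_k)}{r\gamma}\ge\int_{-2}^{x_0}\frac{\nu(dx)}{2-x}+\nu[x_0,2]\ge\int\min\Bigl\{1,\frac1{2-x}\Bigr\}\nu(dx)=1-\frac{3\sqrt3}{4\pi}.
\]
Since $\cR\sim2r\gamma/(3+\sqrt5)$, the ratio of the two errors is asymptotically at least $\frac{3+\sqrt5}2\bigl(1-\frac{3\sqrt3}{4\pi}\bigr)>1.53$. \qed

\end{document}
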